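\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}

\title{On the Generalization of SARAH:\\ Overfitting, a Sharp Risk Bound, and a Remedy}
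\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines, up to constants, the worst-case population risk of SARAH and loopless SARAH (L2S) on smooth convex learning problems. Take $n$ samples, step size $\eta$, loop length $m$ and $T\ge m$ iterations, and normalize the problem constants to one. Unless the loops are very short, the excess risk is of order $\frac{1}{\eta T}+\frac{\eta T}{n}+\eta^3m^2$ as long as this quantity is at most one. The first two terms are those of gradient descent. The third is an overfitting term caused by the recursive gradient estimator, and it is the same for fixed and randomized snapshots. With the parameters recommended by their convergence theory, both algorithms can therefore drive the training loss to zero while the test loss stays $\Omega(1)$ forever. This happens on a realizable problem of polynomial dimension on which gradient descent generalizes. Reaching the statistically optimal risk $\cO(1/\sqrt n)$ costs them $\Theta(n^{4/3})$ gradient evaluations under the best tuning, against $n$ for SGD. Doubling the loop lengths removes the effect and lowers the cost to $\cO(n\ln n)$.
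\end{abstract}

\section{Introduction}
Consider learning a parameter $\x\in\mathbb{R}^d$ from a sample $S=(z_1,\ldots,z_n)$ drawn i.i.d.\ from an unknown distribution. The goal is to solve
\begin{equation}\label{eq.prob}
\min_{\x\in\mathbb{R}^d}F(\x):=\E_z[f(\x;z)],\qquad\text{with access only to}\qquad F_S(\x):=\frac1n\sum_{i\in[n]}f(\x;z_i).
\end{equation}
We call $F$ the population risk and $F_S$ the empirical risk, and we write $f_i:=f(\cdot\,;z_i)$.

For smooth convex losses, gradient descent (GD) and stochastic gradient descent (SGD) on $F_S$ are well understood as learning algorithms. Their updates are nonexpansive, so a single datum has little influence on the output, and progress on $F_S$ carries over to $F$ \citep{hardt2016,lei2020,nikolakakis2023}. \citet{lei2026} recently extended this stability analysis to the variance reduction methods SVRG and SAGA.

The other main branch of variance reduction uses the recursive and biased estimator of SARAH \citep{nguyen2017}. It includes SPIDER \citep{fang2018}, loopless SARAH or L2S \citep{li2020}, and PAGE \citep{li2021}. How fast these methods minimize $F_S$ has been studied at length, but much less is known about $F$. \citet{li2020} raised the issue. They observed that L2S, which computes its full gradients at random times, reached a better test accuracy than SARAH on a neural network. They conjectured that the error of the recursive estimator provides an exploration that helps generalization, and that randomized snapshots provide more of it.

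Two questions follow. Do SARAH and L2S generalize, at least when the losses are smooth and convex? And what does the error of the estimator do to the test loss? We answer both. Accuracy and cost are measured as follows.

\begin{definition}
The excess risk of an output $\hat\x$ is $\E[F(\hat\x)]-\min F$, where the expectation is over the sample and the algorithm. The complexity of an algorithm is the expected number of gradients $\nabla f_i(\x)$ that it evaluates.
\end{definition}

Our contributions are listed below, with all problem constants set to one.
\begin{enumerate}
\item[\textbullet] \textbf{SARAH and L2S overfit:} There is a smooth, convex and realizable problem on which the gap between test and training loss grows to $\Omega(\min\{1,\eta^3m^2\})$ during the first loop and stays of this order forever. The gap is $\Omega(1)$ for both the $n$-dependent and the $n$-independent step sizes of \citet{li2020}.
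\item[\textbullet] \textbf{A sharp risk bound:} A matching upper bound shows that the worst-case excess risk is that of GD plus $\Theta(\eta^3m^2)$, whether or not the snapshots are randomized. Consequently, the complexity of learning at the optimal rate is $\Theta(n^{4/3})$.
\item[\textbullet] \textbf{A remedy:} With loop lengths $1,2,4,\ldots$, the same estimator learns at the optimal rate with complexity $\cO(n\ln n)$.
\end{enumerate}

\textbf{Notation}. Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $\e_j$ is the $j$-th standard basis vector, and $\otimes$ is the Kronecker product. The letters $c,C,C_0,C_1,\ldots$ and the constants hidden in $\cO$, $\Omega$ and $\Theta$ are positive and universal unless stated otherwise.

\section{Preliminaries}
We first fix the problem class, and then describe SARAH and L2S in a common form.

\begin{assumption}\label{as.1}
For every $z$, the gradient of $f(\cdot\,;z)$ is $L$-Lipschitz.
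\end{assumption}
\begin{assumption}\label{as.2}
For every $z$, the function $f(\cdot\,;z)$ is convex.
\end{assumption}
\begin{assumption}\label{as.3}
$F$ is finite and has a minimizer $\x^*$ with $\E_z\|\nabla f(\x^*;z)\|^2\le\sigma^2$. The initial point $\x_0$ is deterministic and satisfies $\|\x_0-\x^*\|\le R$.
\end{assumption}

A problem is \emph{realizable} if $f(\x;z)\ge f(\x^*;z)=0$ for all $\x$ and $z$. It then satisfies Assumption \ref{as.3} for every $\sigma\ge0$. When $\sigma=LR$, the best worst-case excess risk of any learner is of order $LR^2/\sqrt n$, and one pass of averaged SGD attains it. These two standard facts serve only as benchmarks.

\subsection{Recap of SARAH and L2S}

\begin{algorithm}[t]
\caption{SARAH with snapshot schedule $\tau_0,\tau_1,\ldots$}\label{alg.1}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\x_0$, $\eta$, $T$, and snapshot times $t_0=0$, $t_{j+1}=t_j+\tau_j$
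\For{$t=0,1,\ldots,T-1$}
\If{$t$ is a snapshot time}
\State $\vv_t=\nabla F_S(\x_t)$
\Else
\State Draw $i_t$ uniformly from $[n]$ and set $\vv_t=\vv_{t-1}+\nabla f_{i_t}(\x_t)-\nabla f_{i_t}(\x_{t-1})$
\EndIf
\State $\x_{t+1}=\x_t-\eta\vv_t$
\EndFor
\State \textbf{Output:} $\hat\x=\x_T$, or $\hat\x$ drawn uniformly from $\{\x_t\}_{t=1}^T$
\end{algorithmic}
\end{algorithm}

In Alg.~\ref{alg.1}, \emph{loop $j$} consists of the iterations $t_j\le t<t_{j+1}$. The loop lengths $\tau_j\ge1$, the indices $i_t$ and the sample are independent. All results hold for both output rules.

\begin{definition}\label{def.scale}
A schedule has scale $m$ if the $\tau_j$ are i.i.d., $\E[\tau_0^2]\le2m^2$, and $\Prob(\tau_0<\epsilon m)\le\epsilon$ for all $\epsilon\in(0,1)$.
\end{definition}

This covers the three usual variants. SARAH restarted from its last iterate has $\tau_j=m$. L2S, which is also PAGE with batch size one, takes a snapshot with probability $1/m$ per iteration, so its $\tau_j$ is geometric with mean $m$. The original SARAH restarts from a uniformly chosen inner iterate. After removing the discarded iterates and the empty loops, its $\tau_j$ is uniform on $[m]$.

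Let $\bz_t:=\vv_t-\nabla F_S(\x_t)$ be the error of the estimator. The next lemma is a form of the basic estimates of \citet{nguyen2017}. Its proof, like all others, is in the Appendix.

\begin{lemma}\label{lem.mse}
Let Assumptions \ref{as.1} and \ref{as.2} hold, and let $\eta\le1/L$. Within loop $j$, the norm $\|\vv_t\|$ is nonincreasing. Given $S$, the schedule, and the indices drawn before $t_j$, every $t$ in loop $j$ satisfies
\[
\E[\bz_t]=\mathbf{0}\qquad\text{and}\qquad\E\|\bz_t\|^2\le\eta L\,\|\nabla F_S(\x_{t_j})\|^2 .
\]
\end{lemma}

The mean square error (MSE) is thus small. From this, \citet{li2020} prove that L2S converges on convex problems with $\eta=\Theta(1/L)$ and $m=\Theta(\sqrt n)$ or $m=\Theta(n)$. Their best complexity is obtained with $\eta=\Theta(1/(L\sqrt n))$ and $m=\Theta(n)$.

\subsection{Recap of GD}
Our reference is GD on the same sample, that is, $\xb_0=\x_0$ and $\xb_{t+1}=\xb_t-\eta\nabla F_S(\xb_t)$. Define
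\begin{equation}\label{eq.Lambda}
\Lambda:=\frac{R^2}{\eta T}+\frac{\sigma^2\eta T}{n}.
\end{equation}

\begin{lemma}\label{lem.gd}
Let Assumptions \ref{as.1}--\ref{as.3} hold, $\eta\le1/L$ and $\eta LT\le n$. Under either output rule, the excess risk of GD is at most $60\Lambda$.
\end{lemma}

Bounds of this type are known \citep{lei2020,nikolakakis2023}, as are lower bounds of the same form \citep{zhang2023}. We prove the version stated here by the on-average stability argument of those works.

\section{Generalization of SARAH and L2S}
Given $n,L,R,\sigma,\eta,T$, a schedule of scale $m$ and an output rule, let $\cR$ be the supremum of the excess risk of Alg.~\ref{alg.1} over all problems satisfying Assumptions \ref{as.1}--\ref{as.3}, in any dimension. Throughout,
\[
M:=\min\{m,T\}
\]
is the effective loop length. The lower bound requires
\begin{equation}\label{eq.range}
n\ge C,\qquad\eta\le\frac1L,\qquad M\ge C\max\Big\{\frac1{\eta L},\ \ln^5n\Big\}.
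\end{equation}
The last condition is mild. If it fails, then $\eta LM<C\ln^5n$, so a whole loop has the total step length of polylogarithmically many GD iterations with step size $1/L$.

\subsection{SARAH and L2S Overfit}\label{sec.lower}

\begin{theorem}\label{thm.lower}
There are constants $c$ and $C$ such that, whenever \eqref{eq.range} holds, some realizable problem satisfying Assumptions \ref{as.1}--\ref{as.3} in dimension $d=\cO\big(n/(\eta L)+n\ln^3n\big)$ has the following property. For every schedule of scale $m$, with probability at least $0.97$,
\begin{equation}\label{eq.gap}
F(\x_t)-F_S(\x_t)\ \ge\ c\,LR^2\min\big\{1,\ (\eta L)^3M^2\big\}\qquad\text{for all } M/100\le t\le T .
\end{equation}
If $T\ge m$ and the algorithm is run indefinitely, then on the same event the bound in \eqref{eq.gap} holds for all $t\ge m/100$, while $F_S(\x_t)\le R^2/\big(\eta(t-15m)\big)$ for all $t>15m$.
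\end{theorem}

Since $F_S\ge0$ and $\min F=0$, the bound in \eqref{eq.gap} also applies to $F(\x_t)-\min F$. The last statement shows that the failure is statistical, because the training problem is solved to any accuracy.

\begin{corollary}\label{cor.rec}
Let $n$ be large and $\eta\le1/L$. Then $\cR=\Omega(LR^2)$, even for $\sigma=0$, in both of the following cases:

i) $\eta=\Theta(1/(L\sqrt n))$, $m=\Theta(n)$ and $T\ge n^{3/4}$;

ii) $\eta=\Theta(1/L)$, $m=\Theta(\sqrt n)$ or $m=\Theta(n)$, and $T\ge C\ln^5n$.
\end{corollary}

This follows by substituting the parameters into \eqref{eq.gap}. Ignoring the data and returning $\x_0$ has excess risk at most $LR^2/2$, so with these parameters the worst case improves on not learning by at most a constant factor. In contrast, GD with the step size of case i) and $T=n$ attains the optimal rate by Lemma \ref{lem.gd}.

\textbf{Why Does the Recursion Overfit?}
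Suppose that the losses have a small bump at $\x_t$, whose sign depends on the datum, and that $\x_{t-1}$ and $\x_{t+1}$ lie outside the bump. SGD feels this bump for one iteration. SARAH adds its gradient using datum $i_t$ and then subtracts it using datum $i_{t+1}$. If the two signs differ, the two terms add up, and their sum keeps pushing the iterate until the next snapshot.

A bump of width $\delta$ is compatible with smoothness and convexity if its gradient is a small multiple of $L\delta$. After $K$ such bumps in orthogonal directions, the iterate has moved by about $\eta LK^{3/2}\delta$. This exceeds $2\delta$ once $K$ is of order $(\eta L)^{-2/3}$, which is much shorter than the $1/(\eta L)$ iterations that curvature needs to pull the iterate back. Small differences between trajectories can therefore double repeatedly.

Our construction lets the first snapshot record the sample in a tiny displacement. The doubling then amplifies this record until the direction of the error is a function of the whole sample. That direction costs nothing on the training data and is penalized on fresh data. The error reaches the size $\sqrt{\eta L}\,LR$ permitted by Lemma \ref{lem.mse} and acts for $M$ iterations. It moves the iterate by $(\eta L)^{3/2}MR$, which gives \eqref{eq.gap}.

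\subsection{A Sharp Risk Bound}\label{sec.upper}
The same mechanism rules out a stability bound comparable to that of GD. We instead compare Alg.~\ref{alg.1} with GD on the same sample. Let $G_j:=\|\nabla F_S(\x_{t_j})\|^2$ if $t_j<T$, and $G_j:=0$ otherwise.

\begin{lemma}\label{lem.track}
Let Assumptions \ref{as.1}--\ref{as.3} hold and $\eta\le1/L$. For any schedule and any $t\le T$,
\[
\E\|\x_t-\xb_t\|^2+\frac\eta L\sum_{l<t}\E\|\nabla F_S(\x_l)-\nabla F_S(\xb_l)\|^2\ \le\ W:=\eta^3L\sum_{j\ge0}\E\big[\min\{\tau_j,T\}^2\,G_j\big].
\]
\end{lemma}

Errors within a loop add coherently, which produces the factor $\tau_j^2$. Errors of different loops add only in squares, although the estimator is biased and the dynamics are nonlinear.

\begin{theorem}\label{thm.sharp}
Consider any schedule of scale $m$, and let $\eta LT\le n$.

i) If $\eta LM\ge1$ and $(\eta L)^3M^2\le1/200$, then $\cR=\cO\big(\Lambda+LR^2(\eta L)^3M^2\big)$.

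ii) If \eqref{eq.range} holds, then
\[
\min\{\cR,\,LR^2\}=\Theta\bigg(\min\Big\{\frac{R^2}{\eta T}+\frac{\sigma^2\eta T}{n}+LR^2(\eta L)^3M^2,\ \ LR^2\Big\}\bigg).
\]
\end{theorem}

The truncation at $LR^2$ only hides values that are worse than the risk of $\x_0$. Because the bound is two-sided, it identifies the best tuning.

\begin{corollary}\label{cor.cost}
Let $\sigma=LR$ and let $n$ be large. The choice $m=n$, $\eta=n^{-5/6}/L$ and $T=\lceil n^{4/3}\rceil$ gives $\cR=\cO(LR^2/\sqrt n)$ with complexity $\cO(n^{4/3})$. Conversely, fix $C_*>0$. Any $\eta\le1/L$, $T$ and schedule of any scale $m$ with $\cR\le C_*LR^2/\sqrt n$ have complexity $\Omega(n^{4/3})$, where the constant and the threshold on $n$ depend only on $C_*$.
\end{corollary}

For comparison, the same risk costs $n$ with SGD and $\cO(n^{3/2})$ with GD.

\subsection{A Remedy via Growing Loops}\label{sec.fix}
In Lemma \ref{lem.track}, a loop is harmful when it is long and starts from a large gradient. This suggests short loops at the beginning and long ones later. Doubling the loop length was proposed for SVRG by \citet{allen2016}, in order to speed up optimization. For SARAH it also prevents overfitting.

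\begin{theorem}\label{thm.fix}
Let Assumptions \ref{as.1}--\ref{as.3} hold with $\sigma\le LR$, and let $n\ge8$. Run Alg.~\ref{alg.1} with $\tau_j=2^j$, $\eta=1/(100L\sqrt n\ln n)$ and $T=\lceil n\ln n\rceil$. Then the excess risk is $\cO(LR^2/\sqrt n)$ and the complexity is $\cO(n\ln n)$.
\end{theorem}

\section{Discussions}

\subsection{Comparison with Earlier Overfitting Results}
Empirical minimizers of convex problems can generalize badly \citep{shalev2010}, even when the losses are smooth \citep{feldman2016}. \citet{amir2021} showed that GD can be steered to such points when the losses are nonsmooth. \citet{schliserman2024} and \citet{livni2024} did so in small dimension, by storing the sample in the iterate and decoding it through the loss. We borrow this encoding and decoding, together with Feldman's use of nearly orthogonal vectors. Our setting differs in two ways.

d1) Those lower bounds for GD use nonsmoothness to turn a tiny record of the sample into a large gradient. With smooth convex losses this is impossible for GD, as Lemma \ref{lem.gd} shows. Here the amplification is carried out by the recursive estimator.

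d2) For smooth convex losses, \citet{attia2021} proved that Nesterov's method is exponentially unstable, but instability alone does not imply a large risk. \citet{schliserman2025} proved risk lower bounds for sharpness-aware methods, which perturb the objective on purpose. Theorem \ref{thm.lower} concerns a convergent solver for $F_S$ itself, and Theorem \ref{thm.sharp} matches it. We are not aware of an earlier overfitting result or two-sided risk bound for a recursive estimator.

\subsection{Exploration and Randomized Snapshots}
Our results support one part of the intuition of \citet{li2020}: the error of the estimator can decide which empirical minimizer is reached, and hence the test loss. In the worst case, however, this influence is harmful. The additional risk is of order $L(\eta M)^2$ times the MSE bound of Lemma \ref{lem.mse} for the first loop. Randomizing the snapshots changes the worst-case risk by at most a constant factor in the range of Theorem \ref{thm.sharp}, and one instance defeats all schedules of the same scale. Moving snapshots to the beginning of the run, on the other hand, saves a polynomial factor in complexity. These are worst-case statements for convex losses. They neither explain nor contradict the neural network experiment of \citet{li2020}.

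\section{Conclusions and Future Work}
The worst-case excess risk of SARAH and L2S on smooth convex problems is that of GD plus an overfitting term of order $LR^2(\eta L)^3M^2$. This term makes the standard parameters unsafe for learning, and growing loops remove its cost up to a logarithm.

Three questions remain. Our results are for batch size one, and large mini-batches may weaken the amplification. Our hard instance depends on $\eta$ and $M$, and its Hessian varies rapidly, so a bound on third derivatives may restore stability. Finally, we do not know whether the logarithm in Theorem \ref{thm.fix} is necessary.

\newpage
\appendix
\begin{center}{\huge\bf Appendix}\end{center}

\section{Useful Lemmas and Facts}
Let $\phi$ be convex with an $L$-Lipschitz gradient, let $\eta\le1/L$, and write $\cT\x:=\x-\eta\nabla\phi(\x)$. The following inequalities are standard consequences of \citet[Theorem 2.1.5]{nesterov2004}:
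\begin{align}
\|\cT\x-\cT\x'\|^2&\le\|\x-\x'\|^2-\frac\eta L\|\nabla\phi(\x)-\nabla\phi(\x')\|^2,\label{eq.nonexp}\\
\phi(\cT\x)&\le\phi(\x)-\frac\eta2\|\nabla\phi(\x)\|^2,\label{eq.descent}\\
\phi(\cT\x)-\phi(\x')&\le\frac1{2\eta}\big(\|\x-\x'\|^2-\|\cT\x-\x'\|^2\big).\label{eq.three}
\end{align}
If in addition $\phi\ge0$, then
\begin{equation}\label{eq.self}
\|\nabla\phi(\x)\|^2\le2L\phi(\x)\qquad\text{and}\qquad\phi(\x')\le2\phi(\x)+L\|\x-\x'\|^2 .
\end{equation}
Under Assumptions \ref{as.1} and \ref{as.3}, all iterates up to time $T$ and their gradients have finite second moments.

\subsection{Proof of Lemma \ref{lem.mse}}
Let $t_j<t<t_{j+1}$ and $\phi=f_{i_t}$. Since $\x_{t-1}-\x_t=\eta\vv_{t-1}$, we have $\cT\x_{t-1}-\cT\x_t=\eta\vv_t$. Then \eqref{eq.nonexp} gives
\[
\|\vv_t-\vv_{t-1}\|^2\le\eta L\big(\|\vv_{t-1}\|^2-\|\vv_t\|^2\big),
\]
so $\|\vv_t\|$ is nonincreasing. The increment $\bz_t-\bz_{t-1}$ equals $\vv_t-\vv_{t-1}$ minus its conditional mean, and $\bz_{t_j}=\mathbf 0$. Hence $\bz_t$ is a martingale with mean zero, and $\E\|\bz_t\|^2\le\sum_{l=t_j+1}^t\E\|\vv_l-\vv_{l-1}\|^2\le\eta L\|\vv_{t_j}\|^2$. \qed

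\subsection{Proof of Lemma \ref{lem.gd}}
Let $\g:=\nabla F_S(\x^*)$. Since $\nabla F(\x^*)=\mathbf 0$, we have $\E\|\g\|^2\le\sigma^2/n$. Applying \eqref{eq.nonexp} to $\xb_t$ and $\x^*$ gives $\|\xb_t-\x^*\|\le R+\eta t\|\g\|$. For $t\le t'$ and $t'\ge1$, it follows that
\begin{equation}\label{eq.lin}
\E|\langle\g,\xb_t-\x^*\rangle|\le\frac{R^2}{2\eta t'}+\frac{3\sigma^2\eta t'}{2n}.
\end{equation}
By \eqref{eq.three} and \eqref{eq.descent}, for $t\ge1$,
\begin{equation}\label{eq.opt}
F_S(\xb_t)-F_S(\x^*)\le\frac1t\sum_{l=1}^t\big[F_S(\xb_l)-F_S(\x^*)\big]\le\frac{R^2}{2\eta t}.
\end{equation}
Define $b(\x;z):=f(\x;z)-f(\x^*;z)-\langle\nabla f(\x^*;z),\x-\x^*\rangle\ge0$ and $B_t:=\E[b(\xb_t;z_1)]$. By symmetry of the sample,
\[
B_t=\E\big[F_S(\xb_t)-F_S(\x^*)-\langle\g,\xb_t-\x^*\rangle\big].
\]
Thus \eqref{eq.opt} and \eqref{eq.lin} with $t'=T$ give $B_T\le2\Lambda$ and $\frac1T\sum_{t=1}^TB_t\le2\Lambda$. Also $B_0\le LR^2/2\le T\Lambda$, so $\sum_{t<T}B_t\le3T\Lambda$.

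Let $\xb_t'$ be GD on the sample in which $z_1$ is replaced by an independent copy $z_1'$. Apply \eqref{eq.nonexp} to the shared part $\frac1n\sum_{i\ge2}f_i$. For $t\le T$ this yields
\[
\|\xb_t-\xb'_t\|\le\frac\eta n\sum_{l<T}\big(\|\nabla f(\xb_l;z_1)\|+\|\nabla f(\xb'_l;z_1')\|\big).
\]
By \eqref{eq.self}, each of the two norms has second moment at most $2\sigma^2+4LB_l$. Using Cauchy--Schwarz and $\eta LT\le n$,
\[
L\,\E\|\xb_t-\xb_t'\|^2\le\frac{4L\eta^2T}{n^2}\big(2T\sigma^2+12LT\Lambda\big)\le56\Lambda .
\]
Finally, $\xb_t'$ has the law of $\xb_t$ and is independent of $z_1$. By \eqref{eq.self},
\[
\E[F(\xb_t)]-F(\x^*)=\E[b(\xb_t';z_1)]\le2B_t+56\Lambda .
\]
Take $t=T$, or average over $t\in[T]$. \qed

\medskip
We also need two bounds on the gradients along GD. Sum \eqref{eq.descent} over a range of iterations. Bound the initial value by \eqref{eq.opt}, or by $\E[F_S(\x_0)-F_S(\x^*)]\le LR^2/2$ if the range starts at $0$. Bound the final value from below by convexity and \eqref{eq.lin}. This gives
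\begin{equation}\label{eq.gdgrad}
\sum_{l<T}\E\|\nabla F_S(\xb_l)\|^2\le\frac{LR^2+3\Lambda}{\eta},\qquad
\sum_{l=t}^{t'-1}\E\|\nabla F_S(\xb_l)\|^2\le\frac{2R^2}{\eta^2t}+\frac{3\sigma^2t'}{n}\quad(1\le t<t').
\end{equation}

\section{Technical Proofs in Section \ref{sec.lower}}
We prove Theorem \ref{thm.lower}. Running Alg.~\ref{alg.1} on $LR^2f(\x/R;z)$ with step size $\eta$ is equivalent to running it on $f$ with step size $\eta L$. We may therefore assume $L=R=1$.

\subsection{The Hard Instance}
\textbf{Data.} A datum is a pair $z=(j,s)$, uniform on $[2n]\times\{-1,1\}$. We call $j$ its label and $s$ its sign. The histogram of a sample is the vector in $\mathbb{N}^{2n}$ that counts its labels. Let $\mathcal A$ be the set of all possible histograms, so that $|\mathcal A|\le2^{3n}$.

Fix unit vectors $\w_A\in\mathbb{R}^p$, $A\in\mathcal A$, with
\[
|\langle\w_A,\w_{A'}\rangle|\le\nu:=10^{-7}\qquad\text{for }A\ne A'.
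\]
Two independent uniform unit vectors violate this with probability at most $2e^{-p\nu^2/2}$. By a union bound, such vectors exist with $p=\cO(n)$.

\textbf{Parameters.} The constant $C_0\ge1$ is fixed in Lemma \ref{lem.valid}, and $C_1$ is sufficiently large given $C_0$. Set
\[
k:=\big\lceil C_1\max\{1/\eta,\ \ln^3n\}\big\rceil,\qquad a:=\frac1{4\eta k},\qquad\lambda:=\frac{\eta a}{C_0}=\frac1{4C_0k},\qquad K:=\big\lceil(256C_0k)^{2/3}\big\rceil .
\]
Note that $\lambda K^{3/2}\ge64$. The constant $C$ in \eqref{eq.range} is taken large enough that $M\ge200k$. The widths of the bumps are
\[
\delta_0:=\min\Big\{\frac1{2k},\frac{\sqrt k}{100M}\Big\},\qquad\delta_1:=\frac{\lambda\delta_0}{n},\qquad\delta_t:=\min\Big\{\delta_0,\ \frac{\lambda\delta_1}{8}\,2^{\lfloor t/(3K)\rfloor}\Big\}\quad(2\le t\le k).
\]
We have $k/K=\Theta(k^{1/3})$ and $k\ge C_1\ln^3n$. For large $C_1$, this implies $2^{\lfloor k/(6K)\rfloor}\ge8n/\lambda^2$, and hence
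\begin{equation}\label{eq.sat}
\delta_t=\delta_0\qquad\text{for }k/2\le t\le k .
\end{equation}
The final displacement will be of order
\begin{equation}\label{eq.r}
r:=\lambda\delta_0\sqrt k\,M=\frac1{4C_0}\min\Big\{\frac{M}{2k^{3/2}},\ \frac1{100}\Big\}.
\end{equation}
Thus $30r\le1/10$. Since $M\ge\ln^5n$, the definition of $k$ gives $r^2=\Omega(\min\{1,\eta^3M^2\})$.

\textbf{Variables.} Write $\x=(h,\uu,\y)$ with $h\in\mathbb{R}$, $\uu\in\mathbb{R}^{2n}$ and $\y\in\mathbb{R}^p\otimes\mathbb{R}^k$. The dimension is $\cO(nk)$, as claimed. Let $\x_0=(1,\mathbf 0,\mathbf 0)$ and $\x^*=\mathbf 0$. The coordinate $h$ acts as a clock and will pass through the points
\[
g_t:=\Big(1-\frac1{4k}\Big)^t .
\]
For $0\le t\le k$, we have $g_t\ge3/4$ and $g_t-g_{t+1}\ge1/(6k)$.

\textbf{A bowl with a flat bottom.} Fix a nondecreasing $C^\infty$ function $\varphi$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$. Let
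\[
H(\x):=\int_0^{\|\x\|}\rho\,\varphi(\rho)\,d\rho,\qquad\text{so that}\qquad\nabla H(\x)=\varphi(\|\x\|)\,\x .
\]
The Hessian of $H$ is positive semidefinite, has norm $\cO(1)$, and equals the identity where $\|\x\|\ge1/2$.

\textbf{Bumps.} Let $\beta(\cdot):=1-\varphi(5\|\cdot\|)$. This cutoff equals $1$ on the ball of radius $1/20$ and vanishes outside the ball of radius $1/10$. Put $\mathbf p_A:=(g_1,-\delta_1A,\mathbf 0)$. For $2\le t\le k$, let $\Pi_{A,t}$ be the orthogonal projection onto $V_{A,t}:=\w_A\otimes\mathrm{span}(\e_1,\ldots,\e_{t-1})$. Define
\begin{align*}
E_j(\x)&:=\delta_0\langle\e_j,\uu\rangle\ \beta\Big(\frac{\x-\x_0}{\delta_0}\Big),\\
D(\x)&:=\sum_{A\in\mathcal A}\delta_1\langle\w_A\otimes\e_1,\y\rangle\ \beta\Big(\frac{\x-\mathbf p_A}{\delta_1}\Big),\\
P(\x)&:=\sum_{t=2}^k\sum_{A\in\mathcal A}\delta_t\langle\w_A\otimes\e_t,\y\rangle\ \beta\Big(\frac{(h-g_t,\ \y-\Pi_{A,t}\y)}{\delta_t}\Big)\ \varphi\Big(\frac{\|\Pi_{A,t}\y\|}{2\delta_t}\Big).
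\end{align*}
The function $E_j$ encodes the sample, $D$ decodes it, and $P$ amplifies the result.

\textbf{The loss.} Let $\mathcal K_j$ be the convex hull of $\{\w_A\otimes\bxi:\ A\in\mathcal A,\ A_j\ge1,\ \|\bxi\|\le30r\}$. It is compact and contains $\mathbf 0$. The loss is
\begin{equation}\label{eq.loss}
f\big(\x;(j,s)\big):=aH(\x)+\frac a{C_0}\big[E_j(\x)+D(\x)+sP(\x)\big]+\frac14\,\mathrm{dist}^2(\y,\mathcal K_j).
\end{equation}

\begin{lemma}\label{lem.valid}
For each $j$, the function $E_j$ and the summands of $D$ and $P$ have pairwise disjoint supports. For suitable $C_0$ and $C_1$, the problem \eqref{eq.loss} is realizable and satisfies Assumptions \ref{as.1}--\ref{as.3} with $L=R=1$.
\end{lemma}
\begin{proof}
Assign time $0$ to $E_j$, time $1$ to the summands of $D$, and time $t$ to the summands of $P$ with index $t$. A bump of time $t$ is supported in the slab $|h-g_t|\le\delta_t/10\le1/(20k)$. These slabs are disjoint and lie in $\{h>1/2\}$.

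The bumps of time $1$ have disjoint supports because $\|\mathbf p_A-\mathbf p_{A'}\|\ge\delta_1$ for $A\ne A'$. Suppose that a point lies in the supports of two bumps of time $t\ge2$, with $A\ne A'$. Then $\Pi_{A,t}\y$ and $\Pi_{A',t}\y$ are both within $\delta_t/10$ of $\y$, so their distance is at most $\delta_t/5$. However, both have norm at least $\delta_t/2$, and the cosine of their angle is at most $\nu$. Their squared distance is then at least $(1-\nu)\delta_t^2/2$, a contradiction.

Since $\w_A\otimes\e_t\perp V_{A,t}$, the linear factor of a summand of $P$ depends only on $\y-\Pi_{A,t}\y$. So on the support of any bump of time $t$, the linear factor has absolute value at most $\delta_t^2/10$, and its gradient has norm $\delta_t$. Each cutoff takes values in $[0,1]$, has a gradient of norm $\cO(1/\delta_t)$, and has a Hessian of norm $\cO(1/\delta_t^2)$. By the product rule, the Hessian of every bump has norm at most a constant $C_0\ge1$ that depends only on $\varphi$.

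By disjointness, the second term of \eqref{eq.loss} has a Hessian of norm at most $a$. It is supported where the Hessian of $aH$ is $a$ times the identity. The sum of the first two terms is therefore convex. Its Hessian has norm $\cO(a)=\cO(1/C_1)$, which is at most $1/2$ for large $C_1$. The last term is convex with a $1/2$-Lipschitz gradient. Finally, the value and the gradient of $f$ vanish at $\mathbf 0$, so $f\ge0$ by convexity.
\end{proof}

Disjointness also gives the three gradients that we need. Listing only the nonzero block,
\begin{equation}\label{eq.bumpgrad}
\nabla E_j(\x_0)=\delta_0\e_j,\qquad\nabla D(\mathbf p_A)=\delta_1\w_A\otimes\e_1,\qquad\nabla P(g_t,\uu,\y)=\delta_t\w_A\otimes\e_t .
\end{equation}
The last identity holds for $2\le t\le k$, every $\uu$, and every $\y\in V_{A,t}$ with $\|\y\|\ge\delta_t$.

\subsection{The Good Event}
We may draw an index $i_l$ for every $l\ge1$, whether or not it is used. Let $s_l$ be the sign of $z_{i_l}$, and call $l$ a \emph{flip} if $s_l\ne s_{l+1}$. Let $\mathcal E$ be the event that

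e1) $m/100\le\tau_0\le15m$; and

e2) any $K$ consecutive integers in $\{2,\ldots,k\}$ include at least $K/10$ flips.

By Definition \ref{def.scale}, e1) fails with probability at most $1/100+2/225$. By Chebyshev's inequality, the mean $\bar s$ of the signs in $S$ satisfies $|\bar s|\le1/2$ with probability at least $1-4/n$. Given such a sample, each $l$ is a flip with probability $(1-\bar s^2)/2\ge3/8$, and these events are independent for $l$ of the same parity. Hoeffding's inequality and a union bound show that e2) then fails with probability at most $ke^{-K/60}$. For large $C_1$ and $C$, we obtain $\Prob(\mathcal E)\ge0.97$.

\subsection{The Trajectory}
From now on $\mathcal E$ holds, and $A$ denotes the histogram of $S$. Put $\bar t:=\min\{t,\tau_0\}$. We consider all $t\le T$ if $T<m$, and all $t\ge0$ if $T\ge m$. In both cases $\bar t\le15M$. Also, $\tau_0\ge M/100\ge2k$. For $2\le l\le k$, define
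\[
\epsilon_{l,l}:=s_l,\qquad\epsilon_{l,t}:=s_l-s_{l+1}\quad(t>l).
\]

\begin{lemma}\label{lem.traj}
The iterates have the form $\x_t=(h_t,\uu_t,\w_A\otimes\bxi_t)$, and the following statements hold.

i) $h_t=g_t$ for $t\le k+1$, and $h_t$ is nonincreasing with $h_t\ge1/8$ for all $t$.

ii) $\bxi_0=\bxi_1=\mathbf 0$. For $t\ge2$, the coordinates of $\bxi_t$ are
\begin{equation}\label{eq.xi}
\xi_t(1)=-\lambda\delta_1\frac{h_t}{h_2},\qquad\xi_t(l)=-\lambda\delta_l\sum_{t'=l}^{\bar t-1}\frac{h_t}{h_{t'+1}}\,\epsilon_{l,t'}\quad(2\le l\le k).
\end{equation}

iii) $\|\uu_t\|\le30r$ and $\|\bxi_t\|\le30r$.

iv) $\|\bxi_t\|\ge\delta_t$ for $2\le t\le k$.

\noindent Moreover, $\x_{t+1}=\x_t-\eta a\nabla H(\x_t)$ for $t\ge\tau_0$.
\end{lemma}
\begin{proof}
By \eqref{eq.bumpgrad}, the first snapshot is $\vv_0=a\x_0+\frac a{C_0}(0,\delta_0A/n,\mathbf 0)$. Hence $\x_1=\mathbf p_A$, and the statements hold for $t\le1$. Suppose that they hold up to some $t\ge1$. We prove them for $t+1$.

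\emph{The update.} Every training label $j$ has $A_j\ge1$. By iii), the distance term of every training loss vanishes at $\x_0,\ldots,\x_t$, and so does its gradient. By i), the iterate $\x_l$ with $l\le t$ meets only the slab of time $l$ if $l\le k$, and meets no slab if $l>k$. For $2\le l\le\min\{t,k\}$, statement ii) gives $\w_A\otimes\bxi_l\in V_{A,l}$. Together with iv), this shows that \eqref{eq.bumpgrad} applies at $\x_l$.

The terms $H$ and $D$ are shared by all data, so their contributions to the recursion for $\vv_t$ telescope. The gradient of $P$ at $\x_l$ is added with sign $s_l$ at iteration $l$, and subtracted with sign $s_{l+1}$ at iteration $l+1$. Let $j_1$ be the label of $z_{i_1}$. For $1\le t<\tau_0$, we obtain
\[
\vv_t=a\nabla H(\x_t)+\frac a{C_0}\big[\nabla D(\x_t)+\q_t\big],\qquad
\q_t:=\Big(0,\ \ \delta_0\Big(\frac An-\e_{j_1}\Big),\ \ \w_A\otimes\sum_{l=2}^{\min\{t,k\}}\delta_l\,\epsilon_{l,t}\,\e_l\Big).
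\]
If $t\ge\tau_0$, then at each of $\x_{\tau_0},\ldots,\x_t$ all training losses have the same gradient $a\nabla H$. Since $\tau_0$ is a snapshot time, the formula for $\vv_t$ then holds with $\q_t:=\mathbf 0$, whatever the later snapshot times are. In both cases,
\begin{equation}\label{eq.update}
\x_{t+1}=\Big(1-\frac{\varphi(\|\x_t\|)}{4k}\Big)\x_t-\lambda\big[\nabla D(\x_t)+\q_t\big].
\end{equation}
Here $\nabla D(\x_t)$ is nonzero only for $t=1$. In particular, the last claim of the lemma follows.

\emph{Statement i).} The bracket in \eqref{eq.update} has no $h$-component, so the factor multiplying $\x_t$ equals $h_{t+1}/h_t$. If $t\le k$, then $\|\x_t\|\ge g_t\ge3/4$, and hence $h_{t+1}=g_{t+1}$. If $h_t\le1/5$, then iii) gives $\|\x_t\|^2\le1/25+2/100<1/16$, so $h_{t+1}=h_t$. If $h_t>1/5$, then $h_{t+1}\ge\frac34\cdot\frac15>\frac18$.

\emph{Statements ii) and iii).} Unrolling \eqref{eq.update} gives \eqref{eq.xi} at time $t+1$. All ratios of clock values in it lie in $[1/8,1]$. Every coordinate of $\bxi_{t+1}$ is thus at most $2\lambda\delta_0\cdot15M$ in absolute value, and $\|\bxi_{t+1}\|\le30r$. The $\uu$-block of $\q_t$ has norm at most $2\delta_0$, and $\|\uu_1\|\le\lambda\delta_0$. Unrolling in the same way gives $\|\uu_{t+1}\|\le2\lambda\delta_0\cdot15M\le30r$.

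\emph{Statement iv).} If $l$ is a flip, then all $\epsilon_{l,t'}$ have the sign of $s_l$ and absolute value at least one. At any time $t'$ for which i) and ii) hold, a flip $l<\min\{t',\tau_0\}$ therefore satisfies
\begin{equation}\label{eq.flip}
|\xi_{t'}(l)|\ge\frac{\lambda\delta_l}{8}\big(\min\{t',\tau_0\}-l\big).
\end{equation}
Let $t':=t+1\le k$. If $t'<3K$, then $\|\bxi_{t'}\|\ge|\xi_{t'}(1)|\ge\lambda\delta_1/8\ge\delta_{t'}$. Otherwise, consider the $K$ integers $l$ with $t'-2K<l\le t'-K$. They lie in $\{2,\ldots,k\}$ and satisfy $\delta_l\ge\delta_{t'}/2$. At least $K/10$ of them are flips. By \eqref{eq.flip} and $\lambda K^{3/2}\ge64$,
\[
\|\bxi_{t'}\|\ge\sqrt{\frac K{10}}\cdot\frac{\lambda\delta_{t'}K}{16}\ge\delta_{t'} .
\]
This completes the induction.
\end{proof}

\subsection{Proof of Theorem \ref{thm.lower}}
Let $t\ge M/100$. Then $\bar t\ge M/100\ge2k$, so $\bar t-l\ge M/200$ for every $l\le k$. By e2), the interval $[k/2,k]$ contains at least $k/40$ flips. From \eqref{eq.sat} and \eqref{eq.flip},
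\[
\|\bxi_t\|\ge\sqrt{\frac k{40}}\cdot\frac{\lambda\delta_0M}{1600}\ge\frac r{2\cdot10^4}.
\]
Write $\y_t:=\w_A\otimes\bxi_t$, and let $j$ be a label with $A_j=0$. Every generator $\w_{A'}\otimes\bxi$ of $\mathcal K_j$ has $A'\ne A$, so its inner product with the unit vector $\y_t/\|\y_t\|$ is at most $30\nu r$. The same bound holds on all of $\mathcal K_j$. Consequently,
\[
\mathrm{dist}(\y_t,\mathcal K_j)\ge\|\bxi_t\|-30\nu r\ge\frac r{4\cdot10^4}.
\]
At least half of the $2n$ labels have $A_j=0$. All bumps vanish at $\x_t$, and so do the distance terms of the training data. Hence $F_S(\x_t)=aH(\x_t)$, and
\[
F(\x_t)-F_S(\x_t)\ge\frac18\Big(\frac r{4\cdot10^4}\Big)^2=\Omega\big(\min\{1,\eta^3M^2\}\big).
\]
If $T\ge m$, this argument applies to every $t\ge m/100$. In that case the iterates from time $\tau_0\le15m$ onward are those of GD on $aH$, and $\|\x_{\tau_0}\|^2\le2$. By \eqref{eq.descent} and \eqref{eq.three}, $F_S(\x_t)\le1/(\eta(t-\tau_0))$ for $t>\tau_0$. \qed

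\section{Technical Proofs in Section \ref{sec.upper}}

\subsection{Proof of Lemma \ref{lem.track}}
Condition on $S$ and the schedule, and let $\cT$ be the gradient step on $F_S$. Then $\x_{l+1}=\cT\x_l-\eta\bz_l$ and $\xb_{l+1}=\cT\xb_l$. By \eqref{eq.nonexp},
\begin{equation}\label{eq.onestep}
\|\x_{l+1}-\xb_{l+1}\|^2+\frac\eta L\|\nabla F_S(\x_l)-\nabla F_S(\xb_l)\|^2\le\|\x_l-\xb_l\|^2-2\eta\langle\bz_l,\cT\x_l-\cT\xb_l\rangle+\eta^2\|\bz_l\|^2 .
\end{equation}
For $l$ in loop $j$, let $\x_l^\circ:=\cT^{\,l-t_j}\x_{t_j}$ be GD started at the snapshot. The vector $\cT\x_l^\circ-\cT\xb_l$ is determined at the beginning of the loop. By Lemma \ref{lem.mse}, its inner product with $\bz_l$ has mean zero. For the remaining part, nonexpansiveness gives
\[
\|\cT\x_l-\cT\x_l^\circ\|\le\eta\sum_{l'=t_j}^{l-1}\|\bz_{l'}\| .
\]
Sum the last two terms of \eqref{eq.onestep} over the iterations $l<t$ of loop $j$. The expectation of this sum is at most
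\[
\eta^2\,\E\sum_l\Big(2\|\bz_l\|\sum_{t_j\le l'<l}\|\bz_{l'}\|+\|\bz_l\|^2\Big)=\eta^2\,\E\Big(\sum_l\|\bz_l\|\Big)^2\le\eta^3L\min\{\tau_j,T\}^2\,\E[G_j],
\]
where the last step uses Cauchy--Schwarz and Lemma \ref{lem.mse}. Sum over $j$ and remove the conditioning. \qed

\subsection{Gradients at Consecutive Snapshots}
\begin{lemma}\label{lem.next}
Let $\eta L\le1/200$. Let $\E_j$ denote expectation given $S$, the lengths $\tau_0,\ldots,\tau_j$, and the indices drawn before $t_j$. If $t_{j+1}<T$, then
\[
\E_j[G_{j+1}]\le1.2\,G_j\qquad\text{and}\qquad\E_j[G_{j+1}]\le0.07\,G_j+\frac3{\tau_j}\sum_{l=t_j}^{t_{j+1}-1}\E_j\|\nabla F_S(\x_l)\|^2 .
\]
\end{lemma}
\begin{proof}
Let $t:=t_{j+1}-1$. By smoothness, $\|\nabla F_S(\x_{t+1})\|\le(1+\eta L)\|\vv_t\|+\|\bz_t\|$. Young's inequality and Lemma \ref{lem.mse} give
\[
\E_j[G_{j+1}]\le1.1(1+\eta L)^2\,\E_j\|\vv_t\|^2+11\,\E_j\|\bz_t\|^2\le1.12\,\E_j\|\vv_t\|^2+0.055\,G_j .
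\]
The norm $\|\vv_l\|$ is nonincreasing within the loop. Thus $\|\vv_t\|^2\le G_j$, which proves the first bound. For the same reason, $\|\vv_t\|^2$ is at most the average over the loop of $\|\vv_l\|^2\le2\|\nabla F_S(\x_l)\|^2+2\|\bz_l\|^2$. Since $2\E_j\|\bz_l\|^2\le0.01\,G_j$, the second bound follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm.sharp}}
\textbf{Part i).} Apply \eqref{eq.self} to $F-F(\x^*)$ at the points $\xb_t$ and $\x_t$. By Lemmas \ref{lem.gd} and \ref{lem.track}, for any schedule with $\eta\le1/L$ and $\eta LT\le n$,
\begin{equation}\label{eq.master}
\E[F(\hat\x)]-F(\x^*)\le120\Lambda+LW .
\end{equation}
The hypotheses give $\eta L\le(\eta L)^2M\le(\eta L)^3M^2\le1/200$. Let $\Gamma:=\sum_j\E[G_j]$, which is finite. The length $\tau_j$ is independent of $G_j$, and $\E[\min\{\tau_j,T\}^2]\le2M^2$. Therefore
\begin{equation}\label{eq.W}
W\le2\eta^3LM^2\,\Gamma .
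\end{equation}

Use the first bound of Lemma \ref{lem.next} when $\tau_j<m/2$, which has probability at most $1/2$, and use the second bound otherwise. Recall that $G_{j+1}=0$ if $t_{j+1}\ge T$. Summing over $j$,
\[
\Gamma\le\E[G_0]+0.67\,\Gamma+\frac6m\sum_{l<T}\E\|\nabla F_S(\x_l)\|^2 .
\]
By \eqref{eq.gdgrad} and Lemma \ref{lem.track}, the last sum is at most $2(LR^2+3\Lambda+LW)/\eta$. Hence
\[
\Gamma\le4\,\E[G_0]+\frac{40(LR^2+3\Lambda)}{\eta m}+\frac{40LW}{\eta m}.
\]
By \eqref{eq.W}, the last term is at most $80(\eta L)^2M\,\Gamma\le0.4\,\Gamma$. Since $\eta LM\ge1$, we also have $1/(\eta m)\le L$ and
\[
\E[G_0]\le2L^2R^2+2\sigma^2/n\le2L(LR^2+\Lambda).
\]
It follows that $\Gamma=\cO\big(L(LR^2+\Lambda)\big)$, and so $LW=\cO\big((\eta L)^3M^2(LR^2+\Lambda)\big)$. Substituting into \eqref{eq.master} proves i).

\textbf{Part ii).} If $(\eta L)^3M^2\le1/200$, the upper bound follows from i). Otherwise the claimed order is $LR^2$, and the upper bound is trivial.

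For the lower bound, Theorem \ref{thm.lower} gives $\cR=\Omega\big(LR^2\min\{1,(\eta L)^3M^2\}\big)$ under both output rules. It remains to show that $\cR=\Omega(\Lambda)$. In dimension one, take
\[
f(x;s):=\frac\mu2x^2-\sigma sx,\qquad x_0=R,\qquad\mu:=\min\Big\{L,\frac1{2\eta T}\Big\},
\]
where $s$ is a uniform sign. Then $F(x)=\mu x^2/2$. Gradient differences do not depend on the datum, so Alg.~\ref{alg.1} coincides with GD. With $\rho:=1-\eta\mu$,
\begin{equation}\label{eq.quad}
\E[F(x_t)]=\frac\mu2\rho^{2t}R^2+\frac{(1-\rho^t)^2\sigma^2}{2\mu n},\qquad\text{and}\qquad\rho^t\ge\frac12\ \text{ for }t\le T .
\end{equation}
Under \eqref{eq.range} we have $\mu=1/(2\eta T)$, so $\rho^t\le e^{-1/4}$ for $t\ge T/2$. Thus $\cR=\Omega(\Lambda)$ under both output rules. \qed

\subsection{Proof of Corollary \ref{cor.cost}}
Let $J\ge1$ be the number of snapshots before time $T$. Wald's identity for the $\tau_j$ gives $\E[J]\ge T/(\sqrt2\,m)$. The variables $\min\{\tau_j,m/2\}$ have mean at least $m/4$, and Wald's identity for them gives $\E[J]\le2+4T/m$. The complexity is therefore
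\[
\Theta\Big(n+\frac{nT}m+T\Big)=\Theta\Big(T\Big(1+\frac nM\Big)\Big).
\]
The first claim now follows from Theorem \ref{thm.sharp} i).

For the converse, let $n$ be large given $C_*$. By \eqref{eq.quad}, $\cR\ge\mu R^2/8$, which forces $\eta LT=\Omega(\sqrt n)$. If \eqref{eq.range} fails, then $\eta LM<C\ln^5n$, and the complexity is $\Omega(nT/M)=\Omega(n^{3/2}/\ln^5n)$. If \eqref{eq.range} holds, then Theorem \ref{thm.lower} forces $(\eta L)^3M^2=\cO(1/\sqrt n)$. This gives $T=\Omega(n^{2/3}M^{2/3})$. Since $M^{2/3}(1+n/M)\ge n^{2/3}$, the complexity is $\Omega(n^{4/3})$. \qed

\section{Technical Proofs in Section \ref{sec.fix}}
We prove Theorem \ref{thm.fix}. The snapshot times are $t_j=2^j-1$. There are $\cO(\ln n)$ of them before $T$, so the complexity is $\cO(n\ln n)$. The parameters satisfy
\[
\eta L\le\frac1{200},\qquad(\eta L)^2T\le10^{-4},\qquad\frac{\sqrt n}{100}\le\eta LT\le\frac{\sqrt n}{50}.
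\]
Hence \eqref{eq.master} applies, with $\Lambda=\cO(LR^2/\sqrt n)$.

Let $Z:=\sum_j4^j\,\E[G_j]$, so that $W\le\eta^3LZ$. Multiply the second bound of Lemma \ref{lem.next} by $4^{j+1}$ and sum over $j$. Split $\nabla F_S(\x_l)$ into $\nabla F_S(\xb_l)$ and the difference, and bound the differences by Lemma \ref{lem.track}, using $2^j\le T$. This gives
\[
Z\le\E[G_0]+0.28\,Z+24\sum_{j:\,t_{j+1}<T}2^j\sum_{l=t_j}^{t_{j+1}-1}\E\|\nabla F_S(\xb_l)\|^2+\frac{24TLW}{\eta}.
\]
The last term is at most $24(\eta L)^2TZ\le0.01\,Z$. In the sum over $j$, the term $j=0$ equals $\E[G_0]\le4L^2R^2\le4R^2/\eta^2$. For $j\ge1$, we have $t_j\ge2^{j-1}$, so \eqref{eq.gdgrad} bounds the term by
\[
\frac{4R^2}{\eta^2}+\frac{3\sigma^2T^2}{n}=\cO\Big(\frac{R^2}{\eta^2}\Big).
\]
Therefore $Z=\cO(R^2\ln n/\eta^2)$, and $LW=\cO(\eta L^2R^2\ln n)=\cO(LR^2/\sqrt n)$. Substituting into \eqref{eq.master} completes the proof. \qed

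\end{document}
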